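# Does Universality of Partially Stochastic Networks Need a Long Proof?

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharma et al. (2023) showed that four families of networks with a few Gaussian random variables can approximate every conditional distribution that has a continuous generator. Their proof treats the families in turn and reduces each to the universal approximation theorem. We prove the result without assuming that theorem. The analytic part is an induction on polynomial degree, using one integral and one derivative. A single construction then handles all four families. Beyond elementary real analysis, we use only the Stone–Weierstrass theorem.

## 1 Introduction

A neural network needs very few random parameters to represent a rich predictive distribution. Theorem 1 of Sharma et al. (2023) makes this precise: if $Y|X=x$ can be sampled by applying a continuous function to $x$ and a Gaussian vector, then a network with that much Gaussian noise can approximate the sampler.

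The existing proof has two parts. One arranges, architecture by architecture, for the noise and the input to be recoverable from a hidden layer. The other is the universal approximation theorem (UAT) of Leshno et al. (1993), which is cited. Most of the difficulty lies in this citation. Indeed, when $Y$ is a function of $X$, the result for the first architecture *is* the UAT.

We simplify both parts. Our contributions are:

(i) A short proof of the required density statement. Differencing an activation lowers its degree by one, and we show that this step buys multiplication by one input coordinate. Induction then produces every monomial, in any dimension, without a smooth approximation of the activation.

(ii) One construction for all the architectures. It rests on the fact that ReLUs and invertible activations are both injective on $[0,\infty)$. It also removes the factor of two from the original width requirements.

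The results are stated in §4 and proved in full in Appendix A.

## 2 Background

**Networks.** A multi-layer perceptron (MLP) has $L$ hidden layers followed by an affine output layer with values in $\mathbb R^n$. A hidden unit receiving the vector $h$ returns $\sigma(w\cdot h+b)$, where the activation $\sigma$ may depend on the layer. We write $f_\theta(Z,x)$ for the output, where $\theta$ collects the deterministic parameters. The Gaussian vector $Z\in\mathbb R^m$ is independent of the input and enters as extra inputs or as biases. We parameterize it as $Z=V\eta+u$ with $\eta\sim\mathcal N(0,I_m)$.

**Activations.** We call $\sigma:\mathbb R\to\mathbb R$ a *non-polynomial activation* if it is Riemann integrable on bounded intervals and is not almost everywhere equal to a polynomial. For continuous $\sigma$, this just says that $\sigma$ is not a polynomial.

**Generators.** A function $\tilde f$ is a *generator* of $Y|X$ if $\tilde f(\eta,x)$ has the law of $Y|X=x$ for every $x$.

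**The Stone–Weierstrass Theorem.** If continuous real functions $h_1,\dots,h_p$ separate the points of a compact metric space $K$, then the polynomials in $h_1,\dots,h_p$ are uniformly dense in $C(K)$ (Rudin, 1976, Theorem 7.32).

## 3 Related Work

**Partially Stochastic Networks.** Calvo-Ordoñez et al. (2024) use the theorem of Sharma et al. to study infinitely deep networks. Linhard and Filippone (2026) give a sufficient condition for universality under more general patterns of random parameters, with strictly monotone activations. Those works extend the theorem, whereas our subject is its proof.

**Proofs of Universal Approximation.** The standard argument convolves the activation with a smooth kernel and differentiates repeatedly in the weights (Leshno et al., 1993; Pinkus, 1999; Siegel and Xu, 2020; see also Mhaskar, 1996). We borrow two ideas from it: Riemann sums of translates are networks, and so are difference quotients in a weight. Chong (2020) gives an algebraic proof using generalized Vandermonde matrices and Wronskians. His Theorem 3.1 is a quantitative form of the claim we prove by induction. Other elementary proofs need analytic activations (Park and Wojtowytsch, 2022), or special activations and extra wide layers (Monico, 2024; Sung, 2026).

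The integral we use is an unnormalized Steklov average, and the characterization of polynomials by differences goes back to Fréchet (1909). We have not found the induction that combines these ingredients in earlier work.

**Narrow Layers.** Kratsios and Bilokopytov (2020) show that universality survives composition with an injective feature map and a suitable right-invertible readout, and they apply this to narrow initial and final layers. Our construction is an instance of their principle, and we prove the case we need directly. Shifting a compact set into the linear region of a ReLU is also a standard device (e.g. Hanin and Sellke, 2017).

## 4 Why Are Partially Stochastic Networks Universal?

All of the approximation theory is contained in one lemma, a form of the UAT that we prove from scratch.

**Lemma 1 (Density over Injective Features).** *Let $K$ be a compact metric space, let $H=(h_1,\dots,h_p):K\to\mathbb R^p$ be continuous and injective, and let $\sigma$ be a non-polynomial activation. Then every function in $C(K)$ is a uniform limit of linear combinations of the functions $\sigma(w\cdot H+b)$, with $w\in\mathbb R^p$ and $b\in\mathbb R$.*

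In words, a wide layer can approximate any continuous function, provided the earlier layers keep distinct inputs distinct.

The architectures of Sharma et al. are as follows.

(i) One hidden layer of arbitrary width, with a non-polynomial activation and input $[Z;x]$.

(ii) Two hidden layers with continuous, invertible, non-polynomial activations. The first has $d$ deterministic units and $m$ units with biases $Z_1,\dots,Z_m$. The second has arbitrary width.

(iii) As in (ii), but with ReLU activations and $2d$ deterministic units in the first layer.

(iv) Any number $L\ge2$ of hidden layers, each with at least $2\max(d+m,n)$ deterministic units and an activation as in (ii) or (iii). One layer has $m$ further units with biases $Z_1,\dots,Z_m$, and a later hidden layer has arbitrary width. Other layers may have further units with random biases.

**Theorem 1 (Sharma et al., 2023).** *Let $X$ take values in a compact set $\mathcal X\subset\mathbb R^d$, let $Y$ take values in $\mathcal Y\subseteq\mathbb R^n$, and suppose that $Y|X$ has a continuous generator $\tilde f:\mathbb R^m\times\mathcal X\to\mathcal Y$. For each architecture (i)–(iv), each $\varepsilon>0$ and each $\lambda<\infty$, there are $\theta$, $V\in\mathbb R^{m\times m}$ and $u\in\mathbb R^m$ such that*

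$$
\sup_{x\in\mathcal X,\ \|\eta\|\le\lambda}\big\|f_\theta(V\eta+u,x)-\tilde f(\eta,x)\big\|<\varepsilon .
$$

The proof sends each coordinate along its own path of single units. A path may distort its coordinate, but it does so injectively. The wide layer compensates for the distortions on both sides of it.

**Remark 1.** The proof uses only $d$ deterministic units per layer up to and including the noise layer, $d+m$ between the noise layer and the wide layer, and $n$ after the wide layer. It does not use the original standing assumption $m\ge n$.

**Discussion of Assumptions.** Sharma et al. state no regularity condition in (i), but they inherit one from the UAT, and some condition is necessary. The indicator of $\{0\}$ is not a polynomial, yet its networks are constant almost everywhere. The convention of §2 includes every activation allowed by Leshno et al., up to values on a null set, which their essential supremum norm ignores.

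Although the theorem lets us choose the law of $Z$, the proof works for any prescribed invertible $V$. The mean $u$ can also be prescribed, unless $Z$ enters through the biases of first-layer ReLUs (Appendix A.2). This exception is real. In (iii), take $d=m=n=1$, $\mathcal X=[0,1]$, $\tilde f(\eta,x)=\eta$, $V=\lambda=1$ and $u=0$. At $x=0$, the first layer cannot distinguish $\eta=-1$ from $\eta=0$, so the error is at least $1/2$.

**Comparison to Previous Proofs.** Written out together with the proof it cites, the original argument involves the following steps.

| Task | Sharma et al. with Leshno et al. | Here |
|---|---|---|
| Handle several variables | Reduce to one variable by density of ridge functions | No separate step |
| Produce monomials | Mollify, then take derivatives of every order | Inclusion (1) below |
| Use non-polynomiality | Baire category and distributions | Identity (2) below |
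| Cross the narrow layers | Separate recovery maps, paired ReLUs, and a reduction of (iv) to (ii) or (iii) | One path per coordinate |

The classical route can be shortened by differentiating in several weights and choosing a separate mollifier for each degree. Even then it needs smooth kernels, convergence of approximate identities, and derivatives of every order. Our induction needs only the first derivative of an integral of a continuous function.

The construction also settles two points that the original proof passes over. A ReLU with bias $Z_j$ and zero weights returns $\max(Z_j,0)$ rather than $Z_j$. Likewise, a layer with identity weights changes its input when the activation is, say, $\tanh$.

## 5 Discussion

Theorem 1 follows from two facts: narrow layers can carry a compact set injectively, and a wide layer can approximate every polynomial in what it receives. Like the original, our proof is qualitative. It gives no useful bound on the size of the weights, and it does not say whether an inference procedure will find them.

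## Appendix A: Proofs

### A.1 Proof of Lemma 1

Let $N(\sigma)$ be the uniform closure on $K$ of the span of the functions $\sigma(w\cdot H+b)$. By Stone–Weierstrass, it suffices to show that $N(\sigma)$ contains every monomial in $h_1,\dots,h_p$.

Let $P_k$ be the space of univariate polynomials of degree less than $k$, with $P_0=\{0\}$. By Lagrange interpolation, $P_k$ is closed under pointwise limits. For $a\ge0$, put

$$
\sigma_a(t)=\int_0^a\sigma(t+\tau)\,d\tau .
$$

**Continuous activations.** For any continuous $\sigma$ we have $\sigma_a'(t)=\sigma(t+a)-\sigma(t)$, and

$$
h_i\,N(\sigma_a')\ \subseteq\ N(\sigma_a)\ \subseteq\ N(\sigma), \tag{1}
$$

$$
\sigma(t)=\sigma_1(t)-\int_0^1\sigma_a'(t)\,da . \tag{2}
$$

The first inclusion holds because $h_i\,\sigma_a'(w\cdot H+b)$ is the limit of the difference quotients of $\sigma_a(w\cdot H+b)$ in $w_i$. The second holds because $\sigma_a$ is a limit of Riemann sums of translates of $\sigma$. Both limits are uniform on $K$, since $\sigma_a'$ and $\sigma$ are uniformly continuous on bounded intervals. Identity (2) is the formula for $\sigma_a'$ integrated over $a$.

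*Claim. If $\sigma$ is continuous and $\sigma\notin P_k$, then $N(\sigma)$ contains every monomial of degree $k$ in $h_1,\dots,h_p$.*

We use induction on $k$, for all $\sigma$ at once. For $k=0$, take $w=0$ and $b$ with $\sigma(b)\ne0$. Now let $\sigma\notin P_{k+1}$. Some $\sigma_a'$ lies outside $P_k$, since otherwise both terms on the right of (2) would lie in $P_{k+1}$. By induction, $N(\sigma_a')$ contains every monomial of degree $k$. By (1), $N(\sigma)$ contains every monomial of degree $k+1$.

This proves the claim, and hence the lemma for continuous $\sigma$.

**Discontinuous activations** (needed only in (i)). The inclusion $N(\sigma_a)\subseteq N(\sigma)$ still holds. Indeed, for $|t|\le C$, the error of a Riemann sum of mesh $\delta$ for $\sigma_a(t)$ is at most the gap between the upper and lower sums of $\sigma$ for some partition of $[-C,C+a]$ of mesh at most $\delta$. By Riemann integrability, these gaps tend to zero uniformly as $\delta\to0$.

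Fix $k$. As $a\downarrow0$, we have $\sigma_a/a\to\sigma$ at every continuity point of $\sigma$, hence almost everywhere. If every $\sigma_a$ lay in $P_k$, interpolation at $k$ continuity points would show that $\sigma$ agrees almost everywhere with a member of $P_k$. So some $\sigma_a\notin P_k$. This function is continuous, and the claim puts every monomial of degree $k$ in $N(\sigma_a)\subseteq N(\sigma)$. ∎

### A.2 Proof of Theorem 1

Fix any invertible $V$. Let $K=\{\|\eta\|\le\lambda\}\times\mathcal X$, and choose $R>0$ with $\|\tilde f\|\le R$ on $K$. All weights not mentioned below are zero, so surplus units, random or not, have no effect.

A *path* consists of one unit in each of several consecutive layers, joined by weights equal to $1$. An empty path is the identity. Every activation outside the wide layer is continuous, and is injective on $[0,\infty)$. Given a compact set of scalar inputs to a path, choose its biases in order, each large enough to keep that unit's pre-activation nonnegative on those inputs. The path then computes a continuous function on $\mathbb R$ that is injective on the given set.

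**Before the wide layer.** Carry each coordinate of $x$ and of $Z=V\eta+u$ to the wide layer along its own path. In (i) these paths are empty. In (ii)–(iv), the path of $Z_j$ starts at the unit with bias $Z_j$, so that $(V\eta)_j$ is its input and $u_j$ is its first bias. The wide layer therefore receives a continuous injective map $H:K\to\mathbb R^{m+d}$.

**After the wide layer.** Give each output coordinate its own copy of a path $\varphi$ through the remaining hidden layers, if any, that is injective on $[0,1]$. Use the affine output layer to form $T=\alpha\varphi+\beta$ with $T(0)=-R$ and $T(1)=R$. Then $T$ is continuous on $\mathbb R$, and its restriction to $[0,1]$ has a continuous inverse $S:[-R,R]\to[0,1]$.

**The wide layer.** Let $\sigma$ be its activation. The $j$th output of the network is $T\circ g_j$, where $g_j$ can be any linear combination of functions $\sigma(w\cdot H+b)$, using separate units for each $j$. By Lemma 1, we can let $g_j\to S\circ\tilde f_j$ uniformly on $K$. Eventually $g_j$ takes values in $[-1,2]$, where $T$ is uniformly continuous. Hence

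$$
T\circ g_j\ \longrightarrow\ T\circ S\circ\tilde f_j=\tilde f_j
$$

uniformly on $K$, for each $j=1,\dots,n$. ∎

**Prescribing the mean.** The choice of $u$ served only to make the units with biases $Z_j$ injective on their inputs. It is unnecessary in (i), or when those units have an invertible activation. If they are ReLUs beyond the first layer, we are in (iv), and the preceding layer has a spare deterministic unit. Giving that unit a constant nonzero output lets its outgoing weights supply the shift in place of $u$. This justifies the statement about $u$ in §4.
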